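# How Many Past Assortments Does Robust Assortment Optimization Need? A Staircase Law for Ranking-Based Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust assortment optimization problem of Farias, Jagabathula, and Shah (2013) maximizes the revenue guaranteed under every ranking-based choice model that is consistent with past sales. Sturt (2025) showed that this guarantee can exceed the revenue of the best past assortment. We determine how large it can be in a catalog of $n\to\infty$ products with finitely many types, when the past assortments were chosen with only partial knowledge of those types. For non-integer $\gamma$, no collection of $n^\gamma$ past assortments certifies more than the value $V_{\lfloor\gamma\rfloor}$ of an explicit moment problem. Random collections attain this bound if the firm may randomize its final assortment, and in many cases even if it may not. The value of sales data is therefore a staircase whose jumps occur at integer powers of $n$. Under logit demand and price-blind past assortments, about $n$ of them are necessary and sufficient to certify any non-vanishing gain over offering every product. Whenever the optimum depends on the unknown part of the types, certifying an $\varepsilon$-optimal assortment takes $n^{\Theta(\log(1/\varepsilon))}$ past assortments.

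## 1. Introduction

A ranking-based choice model describes demand by a probability distribution over preference rankings. It covers every random utility model, so a firm that adopts it assumes little beyond the rationality of its customers. The cost of this generality is that sales data rarely pin the model down. Two models can agree on every assortment the firm has offered and disagree sharply on the one it is about to offer.

### 1.1. The Robust Optimization Approach

Farias et al. (2013) proposed to judge an assortment by its worst-case revenue over the set $\mathcal U$ of models that fit the sales data. This leads to the problem
$$\mathrm{RO}=\max_S\ \min_{\lambda\in\mathcal U}\ \mathscr R^\lambda(S).$$
Sturt (2025) characterized its optimal assortments and gave algorithms for past assortments that are few or nested. He showed that RO can beat the best past assortment, and that it never does when the past assortments are the revenue-ordered ones. On this basis he proposed robust optimization as an alternative to experimentation. His results leave open how much revenue can be certified and how much history is needed.

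As far as we know, other work does not settle these questions. Manski (2007), Kitamura and Stoye (2019), and Scheid et al. (2026) compute or estimate counterfactual bounds for a given collection of menus. Chierichetti et al. (2024) show that assortments of *size* $\Theta(\sqrt n)$ are necessary and sufficient to learn a worst-case random utility model.

Sharp counts of assortments are known under parametric assumptions. Yu et al. (2026) identify the nests of a nested logit model from $\Theta(\log n)$ assortments. Ahmadnejadsaein et al. (2026) find the minimax regret of any number of experiments for a firm that assumes a logit model with unrestricted weights. Here the firm assumes no parametric form, and the obstacles arise even when true demand is as simple as a logit model with equal weights.

### 1.2. Main Questions

**Question 1.** *How many past assortments are needed before robust optimization certifies a non-vanishing improvement under ordinary demand?*

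**Question 2.** *What is the most revenue that $M$ past assortments can certify, and which collections attain it?*

**Question 3.** *How many past assortments are needed before robust optimization is nearly optimal, so that experimentation becomes unnecessary?*

### 1.3. Contributions

We answer these questions for large catalogs. First, under logit demand the threshold in Question 1 is $n^{1+o(1)}$ (§3). Second, our main result answers Question 2 (Theorem 1 in §4). It shows that $n^\gamma$ past assortments can reveal the substitution moments of order $\lfloor\gamma\rfloor$, defined in §4, and no more. Third, the answer to Question 3 is $n^{\Theta(\log(1/\varepsilon))}$ (Theorem 2 in §5).

One part of this picture is classical. By Möbius inversion, the $O(n^d)$ assortments that omit at most $d$ products determine the sales to customers who buy one of their $d+1$ favorite products (see Falmagne 1978). What is new is that no collection can do with polynomially fewer, that random collections do as well as any, and that the certified revenue has an exact limit.

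The proofs borrow three ideas. We use the change of density of Lewis (1978) and the theory of degenerate $U$-statistics (Hoeffding 1948). We also hide a moment-matching alternative behind random labels, as in statistical query lower bounds (Diakonikolas et al. 2017). A staircase at integer exponents is known in kernel regression (Ghorbani et al. 2021). Our upper bound must additionally hold for arbitrary designs, fit the data exactly, and keep all probabilities nonnegative.

*Notation and terminology.* Limits are taken as $n\to\infty$ with all other parameters fixed, and "w.h.p." means with probability tending to one. Distances between distributions are in total variation.

## 2. Problem Setting

An assortment is a set $S\subseteq[n]$, and the no-purchase option is always available. We identify a ranking with its *list* of products preferred to no purchase. A customer buys the first offered product on her list. A model $\lambda$ is a distribution over lists, with purchase probabilities $\mathscr D^\lambda_i(S)$ and expected revenue $\mathscr R^\lambda(S)$. The firm observes the exact purchase probabilities of the true model $\lambda^*$ on $S_1,\dots,S_M$, so
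$$\mathcal U=\{\lambda:\ \mathscr D_i^\lambda(S_m)=\mathscr D_i^{\lambda^*}(S_m)\text{ for all }m\text{ and }i\in S_m\}.$$
We also consider
$$\mathrm{RO}^+=\min_{\lambda\in\mathcal U}\ \max_S\ \mathscr R^\lambda(S)\ \ge\ \mathrm{RO}.$$
By the minimax theorem, $\mathrm{RO}^+$ is the robust value when the firm may randomize its assortment. No procedure can guarantee more from the data.

**Products.** Each product $j$ has a *type* $u_j$ in a set $\mathcal K$ of size $K$. Types are drawn independently from a distribution $\pi$ with full support, and $n_c$ is the number of products of type $c$. A product of type $c$ earns $r_c>0$, and $\bar r=\max_c r_c$. The types are partitioned into $G$ *tiers*, which record what the firm took into account when it chose its past assortments.

**Definition 1.** A collection of past assortments is *admissible* if, given the tiers of all products, it is independent of their types.

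With one tier, any collection fixed before the types are drawn is admissible. If tiers are price levels, the collection may depend on prices in any way. Its sizes and overlaps are unrestricted.

**Demand.** A *word* is a finite sequence of types, and a *word law* $\nu$ is a distribution over words. Write $p_\nu(w)$ for the probability that the word begins with $w$. To generate a list from the model $\lambda^\nu$, draw a word from $\nu$, replace each letter by an independent uniformly random product of that type, and delete repeats.

**Assumption 1.** The true model is $\lambda^*=\lambda^\nu$, and there is $h>0$ such that $p_\nu(wc)\ge h\,p_\nu(w)$ and $\nu(w)\ge h\,p_\nu(w)$ for all words $w$ and types $c$.

Thus, at each point in her list, a customer may stop or may turn to any type. The *logit* case is $p_\nu(w)=\prod_t v_{w_t}$, where $v_c>0$ and $v_0=1-\sum_c v_c>0$. It is the multinomial logit model with product weights $v_c/n_c$ and no-purchase weight $v_0$. Mixtures of such models with all $v_c,v_0\ge h$ also satisfy Assumption 1, as do Markov chains on types with positive transition and exit probabilities. The firm does not use the assumption, and $\mathcal U$ contains every consistent model.

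Let $N(w)$ and $A(w)$ be the vectors that count the letters of $w$ by type and by tier. For $x,y\in[0,1]^{\mathcal K}$, define
$$H_{\nu,c}(y)=\sum_w p_\nu(wc)\,y^{N(w)},\qquad R_\nu(x)=\sum_c r_c\,x_c\,H_{\nu,c}(1-x).$$
Two facts follow directly from the definitions.

- **(F1)** If $x_c(S)$ is the fraction of type-$c$ products in $S$, then $\mathscr R^{\lambda^\nu}(S)=R_\nu(x(S))$.
- **(F2)** For any model $\lambda$, let $\nu[\lambda]$ be the law of the types along its list. If each product $j$ is offered independently with probability $x_{u_j}$, then type $c$ is bought with probability $x_cH_{\nu[\lambda],c}(1-x)$.

By (F1), the optimal revenue under full information converges to $\mathrm{OPT}=\max_xR_\nu(x)$.

**Definition 2.** The *random collection* has $M$ independent assortments. For each one, draw $\xi$ uniformly from $[0,1]^G$, and include each product of tier $g$ independently with probability $\xi_g$.

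## 3. Answer to Question 1

Consider logit demand with one tier. Offering every product earns $R_{\rm all}=\sum_c v_cr_c$, which is suboptimal exactly when $\min_c r_c<R_{\rm all}$. That single assortment identifies all the logit parameters. Certifying a gain without assuming the logit form takes far more.

**Proposition 1.** *Suppose that demand is logit, $G=1$, and $\min_cr_c<R_{\rm all}$.*

*(i) If $\gamma<1$ and $\varepsilon>0$, then every admissible collection with $M\le\lceil n^\gamma\rceil$ has $\mathrm{RO}^+\le R_{\rm all}+\varepsilon$ w.h.p.*

*(ii) There is $\Delta>0$ such that, for $\gamma>1$, the random collection with $M=\lceil n^\gamma\rceil$ has $\mathrm{RO}\ge R_{\rm all}+\Delta$ w.h.p. For every $\gamma>0$, the revenue of its best past assortment converges to $R_{\rm all}$.*

**Example 1.** Take two types with $r_1=1$, $r_2=12$, and $v_1=v_2=1/4$. Offering everything earns $13/4$, and offering only type 2 earns $\mathrm{OPT}=4$. For the random collection with $M=\lceil n^\gamma\rceil$, RO converges in probability to the following values.

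| $\gamma$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(d,d+1)$ with $d\ge1$ |
|---|---|---|---|---|
| $\lim\mathrm{RO}$ | $3.25$ | $3.75$ | $3.9375$ | $4-4^{-d}$ |

No admissible collection of the same size does better. Going from $n^{1.01}$ to $n^{1.99}$ past assortments gains nothing, although every purchase probability is observed without error.

## 4. Characterization of the Value of Past Assortments

**Definition 3.** A *substitution moment of order $d$* is a functional
$$\nu'\longmapsto\sum_{w:\,A(w)=a}p_{\nu'}(wc)\,\varphi(N(w)),$$
where $c$ is a type, $a$ is a vector of tier counts, and $\varphi$ is a polynomial of degree at most $d$. Let $\mathcal V_d$ be the set of word laws whose moments of order $d$ all equal those of $\nu$, and let
$$V_d=\min_{\nu'\in\mathcal V_d}\ \max_{x\in[0,1]^{\mathcal K}}R_{\nu'}(x).$$

These moments describe the mix of types that customers rank above a product of type $c$. The value $V_d$ depends on neither $n$ nor the past assortments. We record two further facts.

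- **(F3)** The moments of order 0 determine the distribution of word length. Hence, under every $\nu'\in\mathcal V_d$, the length is at least $\ell$ with probability at most $(1-h)^\ell$. In particular, $\mathcal V_d$ is compact.
- **(F4)** Let $R^{[d]}_{\nu'}$ be the part of $R_{\nu'}$ coming from the terms of $H_{\nu',c}$ with $|w|\le d$. This is the revenue from the first $d+1$ list positions. It is a linear combination of moments of order $d$, because $\prod_c\binom{N_c}{k_c}$ is the indicator of $N=k$ among count vectors with the same total as $k$.

We say that $\nu$ has a *strict optimum* if there are $x^*\in\{0,1\}^{\mathcal K}$ and $\rho>0$ with $R_\nu(x)\le R_\nu(x^*)-\rho\|x-x^*\|_\infty$ for all $x$. Logit demand has a strict optimum unless some $r_c$ equals OPT. Indeed, with $x_c^*=\mathbb I\{r_c>\mathrm{OPT}\}$,
$$\mathrm{OPT}-R_\nu(x)=\frac{\sum_cv_c\,|r_c-\mathrm{OPT}|\,|x_c-x_c^*|}{v_0+\sum_cv_cx_c}.$$

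**Theorem 1 (Staircase law).** *Let Assumption 1 hold, let $d\ge0$ be an integer, and let $\varepsilon>0$.*

*(i) If $\gamma<d+1$, then every admissible collection with $M\le\lceil n^\gamma\rceil$ satisfies, w.h.p.,*
$$\mathrm{RO}\le\mathrm{RO}^+\le V_d+\varepsilon.$$

*(ii) If $\gamma>d$, then the random collection with $M=\lceil n^\gamma\rceil$ satisfies, w.h.p.,*
$$\mathrm{RO}^+\ge V_d-\varepsilon,\qquad \mathrm{RO}\ge\max\Big\{\max_{x\in\{0,1\}^{\mathcal K}}\min_{\nu'\in\mathcal V_d}R_{\nu'}(x),\ \max_{x\in[0,1]^{\mathcal K}}R_\nu^{[d]}(x)\Big\}-\varepsilon.$$
*In particular, $\mathrm{RO}^+\to V_d$ in probability when $d<\gamma<d+1$.*

*(iii) If $\nu$ has a strict optimum and $d$ is sufficiently large, then for $d<\gamma<d+1$ the random collection also satisfies $\mathrm{RO}\to V_d$ in probability.*

Part (i) covers both settings in which Sturt (2025) gives algorithms. An admissible collection of fixed size certifies at most $V_0$ in the limit. A nested one has at most $n+1$ members and so certifies at most $V_1$. Under the conditions of part (iii), the gap $\mathrm{RO}^+-\mathrm{RO}$ vanishes. Sturt (2026) interprets this gap as the value of human expertise.

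**Remark 1.** Part (i) persists if $\mathcal U$ is enlarged to allow for estimation error. If a fraction $\delta$ of customers follow an arbitrary model, it holds with an extra term $\delta\bar r$, since the proof can leave those customers unchanged.

### 4.1. Overview of Proof of Theorem 1

The proof has two steps. The first shows that the data exclude no member of $\mathcal V_d$.

**Proposition 2.** *Let Assumption 1 hold, and fix $\gamma<d+1$, $\nu'\in\mathcal V_d$, and $\varepsilon>0$. For every admissible collection with $M\le\lceil n^\gamma\rceil$, w.h.p. the set $\mathcal U$ contains a model within distance $\varepsilon$ of $\lambda^{\nu'}$.*

The model $\lambda^{\nu'}$ itself generally does not fit the data. Moreover, a well-designed collection can determine the probabilities of some list prefixes exactly. We use Lewis's theorem to find the prefixes that the collection observes closely. They form a small fraction of all prefixes, and we do not apply the switch from $\nu$ to $\nu'$ to them. On the others, the switch leaves a residual that is a degenerate $U$-statistic in the types. Its relative size is about $(M/n^{d+1})^{1/2}$, so it can be cancelled without making any probability negative.

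The second step shows that random collections identify the moments. It needs no assumption on demand.

**Proposition 3.** *Fix $\gamma>d$ and a moment $\mathfrak m$ of order $d$. For the random collection with $M=\lceil n^\gamma\rceil$,*
$$\sup_{\lambda\in\mathcal U}\big|\mathfrak m(\nu[\lambda])-\mathfrak m(\nu[\lambda^*])\big|\to0$$
*in probability, uniformly over all type assignments and all ranking-based models $\lambda^*$ fixed before the collection is drawn.*

## 5. Answer to Question 3

Call $x$ *tier-constant* if $x_c$ depends only on the tier of $c$. At such an $x$, the revenue is determined by the moments of order 0. So if some maximizer of $R_\nu$ is tier-constant, then $V_0=\mathrm{OPT}$. In every other case, the staircase approaches OPT geometrically and never reaches it.

**Theorem 2.** *Let Assumption 1 hold, and suppose that no maximizer of $R_\nu$ is tier-constant. Then there is $\kappa>0$ such that*
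$$\kappa^{d+1}\le\mathrm{OPT}-V_d\le\bar r(1-h)^{d+2}\qquad\text{for all }d\ge0.$$
*Moreover, there are $C_1,C_2>0$ such that the following statements hold w.h.p. for each sufficiently small $\varepsilon>0$.*

*(i) Every admissible collection with $M\le n^{C_1\log(1/\varepsilon)}$ has $\mathrm{RO}^+<\mathrm{OPT}-\varepsilon$.*

*(ii) The random collection with $M=\lceil n^{C_2\log(1/\varepsilon)}\rceil$ has $\mathrm{RO}\ge\mathrm{OPT}-\varepsilon$.*

Robust optimization thus reaches any fixed accuracy with polynomially many past assortments, although its uncertainty set has factorially many parameters. It is nonetheless a costly substitute for targeted experiments. A firm that has learned the types can find and certify an $\varepsilon$-optimal assortment by testing a grid of vectors $x$, and the size of that grid does not depend on $n$.

## 6. Conclusion and Future Research

We have shown that the revenue certified by a sales history follows a staircase in $\log M/\log n$, and that random collections attain the best possible staircase. The results are asymptotic, use finitely many types, and exclude collections that adapt to earlier sales.

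Two questions remain open within this setting. We have not determined the behavior at integer $\gamma$. For the deterministic problem, the limit is identified in Theorem 1(iii) and Example 1, but in general we have only upper and lower bounds.

# Technical Proofs

## Appendix A. Preliminaries

We write $p=p_\nu$ and $p'=p_{\nu'}$. Throughout, we use the bound $\mathbb E\max_{k\le J}|X_k|\le J^{1/q}\max_k\|X_k\|_q$.

**Lemma 1 (Hypercontractivity; O'Donnell 2014, Theorem 10.21).** *Consider independent finite-valued random variables whose possible values each have probability at least $b$. If $X$ is a sum of functions that each depend on at most $k$ of them, then $\|X\|_q\le(q/b)^{k/2}\|X\|_2$ for all $q\ge2$.*

**Lemma 2 (Lewis 1978).** *Let finitely many vectors $\Phi_T$ span a space of dimension $k$, and let $\mu_T>0$. There is a linear isomorphism from this space onto $\mathbb R^k$ such that the images $\psi_T$ satisfy*
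$$\sum_{T:\,\psi_T\ne0}\mu_T\,\frac{\psi_T\psi_T^\top}{\|\psi_T\|}=I.\tag{1}$$

*Proof.* Identify the space with $\mathbb R^k$, and minimize $\sum_T\mu_T\|B\Phi_T\|-\log\det B$ over matrices with $\det B>0$. The first term is a norm in $B$, so the minimum is attained. The first-order condition is (1) with $\psi_T=B\Phi_T$. ∎

A *prefix function* is a map $p_1$ from words to $[0,1]$ with $p_1(\emptyset)=1$ and $\sum_cp_1(wc)\le p_1(w)$. Prefix functions form a compact set under pointwise convergence. Such a function comes from a word law exactly when $\sum_{|w|=\ell}p_1(w)\to0$. The moments are defined for every prefix function, and so are the series $H_{p_1,c}$ for $\|y\|_\infty<1$.

**Lemma 3.** *Let $p_1,p_2$ be prefix functions. Suppose that, for every $c$, all partial derivatives of $H_{p_1,c}-H_{p_2,c}$ of order at most $d$ vanish at every tier-constant $y\in[1/4,3/4]^{\mathcal K}$. Then $p_1$ and $p_2$ have the same moments of order $d$.*

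*Proof.* If $\deg\varphi\le d$, then $\varphi(y_1\partial_1,\dots,y_K\partial_K)$ is a differential operator of order at most $d$ that multiplies $y^N$ by $\varphi(N)$. Apply it to $H_{p_1,c}-H_{p_2,c}$, and set the coordinates in tier $g$ equal to $t_g$. The resulting power series converges for $\|t\|_\infty<1$ and vanishes on an open set, so its coefficients are zero. The coefficient of $t^a$ is the difference of the two moments indexed by $(c,a,\varphi)$. ∎

## Appendix B. Proof of Proposition 2

**Step 1: Reduction to bounded length.** For $\theta\in(0,1)$, let $\theta_\ell=\min\{1,\theta(1+h)^\ell\}$ and
$$p''(w)=\theta_{|w|}\,p(w)+(1-\theta_{|w|})\,p'(w).$$
We have $\theta_\ell\le\theta_{\ell+1}\le(1+h)\theta_\ell$ and $\sum_cp(wc)\le(1-h)p(w)$. Hence, for $|w|=\ell$,
$$p''(w)-\sum_cp''(wc)\ \ge\ h^2\theta_\ell\,p(w)+(1-\theta_\ell)\,\nu'(w)\ >\ 0.$$
Also $p''=p$ on long words. So $p''$ comes from a word law with full support, and by the displayed inequality this law converges to $\nu'$ as $\theta\to0$. It belongs to $\mathcal V_d$ because each moment involves words of a single length.

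We may therefore assume that $\nu'$ has full support and that $p'=p$ on words longer than some $L\ge1$. Put $\pi(w)=\prod_t\pi_{w_t}$ and
$$f(w)=\frac{p'(w)-p(w)}{\pi(w)}.$$
This function is bounded, and it vanishes on the empty word and on words longer than $L$. Fix a small $\delta>0$. Below, constants depend only on $\nu,\nu',\pi,L$, and $o(1)$ denotes a term that tends to zero in probability.

**Step 2: Sequences.** It suffices to construct a suitable distribution over sequences $s=(j_1,\dots,j_\ell)$ of products with repeats allowed. Deleting repeats changes no purchase and increases no distance. Let $u_s$ be the word of types along $s$.

Before repeats are deleted, the true sequence begins with $s$ with probability $P(s)=p(u_s)/\prod_tn_{u_{j_t}}$. It equals $s$ with probability $\Lambda(s)=P(s)-\sum_iP(si)$. Define $\Lambda'$ in the same way from $\nu'$. By the law of large numbers, uniformly over $|s|\le L+1$,
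$$n^{|s|}\Lambda(s)=\frac{\nu(u_s)}{\pi(u_s)}+o(1),\qquad n^{|s|}\Lambda'(s)=\frac{\nu'(u_s)}{\pi(u_s)}+o(1).\tag{2}$$
Under any distribution over sequences with prefix probabilities $\tilde P$, a product $i\in S$ is bought from $S$ with probability
$$\sum_{s:\ s\cap S=\emptyset}\tilde P(si).\tag{3}$$

**Step 3: Light sets.** Condition on the tiers and the collection. By admissibility the types remain independent, and each possible value has probability at least $\min_c\pi_c$.

For $T\subseteq[n]$ with $|T|\le L$, put $\mu_T=n^{-|T|}$ and $\Phi_T=(\mathbb I\{T\cap S_m=\emptyset\})_{m\le M}$. Let $\psi_T$ be given by Lemma 2. Taking traces in (1) gives $\sum_T\mu_T\|\psi_T\|\le M$.

For a constant $\beta>0$, we *mark* sets in decreasing order of size. A set $T$ is marked if either of the following holds:

- $\|\psi_T\|>M/\beta$;
- $|T|<L$, and $T\cup\{i\}$ is marked for more than $\delta n$ products $i\notin T$.

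Let $m_\ell$ be the total $\mu$-weight of the marked sets of size $\ell$. Markov's inequality and double counting give $m_L\le\beta$ and $m_\ell\le\beta+(L/\delta)m_{\ell+1}$. Choose $\beta$, depending only on $L$ and $\delta$, so that $m_0<1$. Since $\mu_\emptyset=1$, the empty set is unmarked.

Call a set *light* if it has at most $L$ elements and no marked subset. Call a sequence light if its entries are distinct and form a light set. These notions do not depend on the types, and they have three properties.

- **(a)** The empty sequence is light.
- **(b)** If $s$ is not light, then no $si$ is light.
- **(c)** If $s$ is light and $|s|<L$, then $si$ is light for all but at most $L+2^L\delta n$ products $i$.

For (c), suppose that $i\notin s$ and $si$ is not light. Then $J\cup\{i\}$ is marked for some $J\subseteq s$. Each such $J$ is unmarked and so accounts for at most $\delta n$ products.

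**Step 4: An exact fit.** Let $F_c(T)=\sum_sf(u_sc)$, where $s$ ranges over the orderings of $T$. For each product $i$ and type $c$, define
$$Y_{i,c}=\sum_{T:\ i\notin T,\ T\cup\{i\}\text{ light}}\mu_T\,F_c(T)\,\psi_T,\qquad z_{i,c,T}=\frac{\langle\psi_T,Y_{i,c}\rangle}{\|\psi_T\|},$$
with $z_{i,c,T}=0$ if $\psi_T=0$. By (1), $\sum_T\mu_Tz_{i,c,T}\psi_T=Y_{i,c}$.

Whenever $s$ is an ordering of a set $T$ with $|T|\le L$, and for every product $i$, set
$$\tilde P(si)=P(si)+n^{-|T|-1}\Big(\mathbb I\{si\text{ light}\}\,f(u_{si})-\frac{z_{i,u_i,T}}{|T|!}\Big).$$
Set $\tilde P=P$ on all other sequences. For each $i$,
$$\sum_T\ \sum_{s\text{ ordering }T}(\tilde P-P)(si)\,\psi_T=\frac1n\,(Y_{i,u_i}-Y_{i,u_i})=0.$$
The same identity holds with $\Phi_T$ in place of $\psi_T$, because the two families differ by an isomorphism. By (3), $\tilde P$ reproduces all the sales data exactly. It remains to show that $\tilde P$ defines a probability distribution close to $\Lambda'$.

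**Step 5: The corrections are small.** We first claim that
$$\mathbb E[F_c(T)\mid u_J]=0\qquad\text{for all }J\subseteq T\text{ with }|J|\le d.\tag{4}$$
Let $a$ and $N$ be the tier counts and type counts of $T$, and note that $F_c(T)$ is a function of $N$. The word of a uniformly random ordering of $T$ has law proportional to $\pi(w)$ on $\{w:A(w)=a\}$. So for $\deg\varphi\le d$, the expectation $\mathbb E[F_c(T)\varphi(N)]$ is a multiple of
$$\sum_{A(w)=a}(p'-p)(wc)\,\varphi(N(w)),$$
which is zero because $\nu'\in\mathcal V_d$.

Now consider any feasible assignment of types to $J$, with type counts $k$. Its conditional probability given $N$ is a constant times $\prod_{c'}\binom{N_{c'}}{k_{c'}}$. This is a polynomial in $N$ of degree $|J|\le d$, and (4) follows.

By (4), $\mathbb E[F_c(T)F_c(T')]=0$ whenever $|T\cap T'|\le d$. Each variable $z=z_{i,c,T_0}$ with $\psi_{T_0}\neq0$ has the form $\sum_T\mu_Tb_TF_c(T)$ with deterministic coefficients. Here $b_T=0$ for marked $T$, and $|b_T|\le|\langle e,\psi_T\rangle|$ for the unit vector $e=\psi_{T_0}/\|\psi_{T_0}\|$. Thus (1) gives
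$$\sum_T\mu_Tb_T^2\le\frac M\beta\sum_{T:\,\psi_T\ne0}\mu_T\frac{\langle e,\psi_T\rangle^2}{\|\psi_T\|}=\frac M\beta.$$
The supersets of a set $J$ have total weight at most $n^{-|J|}(1+1/n)^n\le3n^{-|J|}$. Using $|b_Tb_{T'}|\le(b_T^2+b_{T'}^2)/2$ and the boundedness of $F_c$, we obtain
$$\mathbb Ez^2\le C\sum_T\mu_Tb_T^2\sum_{T':\,|T\cap T'|>d}\mu_{T'}\le\frac{C'M}{\beta n^{d+1}}.$$
There are at most $Kn(n+1)^L$ variables $z$. Each is a sum of functions of at most $L$ types. Lemma 1 with $q=\lceil\log n\rceil$ yields
$$\mathbb E\max_{i,c,T}|z_{i,c,T}|\le C''(\log n)^{L/2}\Big(\frac M{\beta n^{d+1}}\Big)^{1/2}\longrightarrow0.\tag{5}$$
This bound is uniform over the tiers and the collection.

**Step 6: Nonnegativity and distance.** Let $\tilde\Lambda(s)=\tilde P(s)-\sum_i\tilde P(si)$. This equals $\Lambda(s)$ when $|s|>L+1$. For $|s|\le L+1$, the corrections $z$ change $n^{|s|}\tilde\Lambda(s)$ by at most $2\max|z|$, which is $o(1)$ by (5).

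If $s$ is not light, then (b) and (2) give
$$n^{|s|}\tilde\Lambda(s)=\frac{\nu(u_s)}{\pi(u_s)}+o(1).$$
If $s$ is light, then
$$n^{|s|}\tilde\Lambda(s)=\frac{\nu(u_s)}{\pi(u_s)}+f(u_s)-\frac1n\sum_{i:\ si\text{ light}}f(u_{si})+o(1)=\frac{\nu'(u_s)}{\pi(u_s)}+O(\delta)+o(1).$$
The last step uses the identity $f(w)-\sum_c\pi_cf(wc)=(\nu'(w)-\nu(w))/\pi(w)$. It also uses (c) when $|s|<L$, and $f(u_sc)=0$ when $|s|=L$.

Both $\nu$ and $\nu'$ are positive on the finitely many words involved. So for small $\delta$ we have $\tilde\Lambda\ge0$ w.h.p. Since $\tilde P=P$ on long sequences, telescoping shows that $\tilde\Lambda$ is a probability distribution with prefix probabilities $\tilde P$. By Step 4, it defines a member of $\mathcal U$.

By (a) and (c), all but a fraction $O(\delta)+o(1)$ of the sequences of each length $\ell\le L$ are light. On longer sequences, $\Lambda'=\Lambda$. The last two displays and (2) therefore place $\tilde\Lambda$ within distance $O(\delta)+o(1)$ of $\Lambda'$. Taking $\delta$ small completes the proof. ∎

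## Appendix C. Proof of Proposition 3

**Step 1: Reduction to tests.** Let $\Xi=[1/4,3/4]^G$, and let $x(\xi)$ be the tier-constant vector with values $\xi$. A *test* is a functional on prefix functions of the form
$$\tau(p_1)=\int_\Xi\omega(\xi)\ \partial_x^\alpha\big[x_cH_{p_1,c}(1-x)\big]_{x=x(\xi)}\,d\xi,$$
where $c$ is a type, $|\alpha|\le d$, and $\omega$ is a monomial. The differentiated series converges uniformly in $p_1$ and $\xi$, so tests are continuous under pointwise convergence.

Suppose two prefix functions agree on every test. By the Weierstrass theorem, the derivatives in the integrand agree throughout $\Xi$. Since $x_c\ne0$ there, Lemma 3 shows that the two prefix functions have the same moments of order $d$.

By compactness, for each $\varepsilon>0$ there are finitely many tests and a $\zeta>0$ with the following property: two prefix functions that agree within $\zeta$ on these tests agree within $\varepsilon$ on $\mathfrak m$. It therefore suffices to prove the proposition for a single test $\tau$.

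**Step 2: An estimator.** Let $(\xi,S)$ be one draw from Definition 2. For $\xi\in\Xi$, write $\bar x_j=x(\xi)_{u_j}$ and
$$\chi_j=\frac{\mathbb I\{j\in S\}-\bar x_j}{\bar x_j(1-\bar x_j)},\qquad Z=\omega(\xi)\,\alpha!\sum_{J\subseteq[n]\text{ with type counts }\alpha}\ \prod_{j\in J}\chi_j.$$
Set $Z=0$ for $\xi\notin\Xi$. The likelihood ratio of inclusion probabilities $x$ to inclusion probabilities $x(\xi)$ is $\prod_j\big(1+(x_{u_j}-\bar x_j)\chi_j\big)$. Differentiating it and using (F2) gives, for every model $\lambda$,
$$\tau(p_{\nu[\lambda]})=\sum_\sigma\lambda_\sigma\ \mathbb E\big[Z\,\mathbb I\{\text{list }\sigma\text{ buys type }c\text{ from }S\}\big].$$
Given $\xi$, the terms of $Z$ are orthogonal and bounded. Lemma 1 therefore gives $\|Z\|_q\le C(qn)^{d/2}$ for $q\geq 2$.

Let $Z_m$ be the copy of $Z$ for $S_m$, and define
$$\hat\tau(\sigma)=\frac1M\sum_mZ_m\,\mathbb I\{\sigma\text{ buys type }c\text{ from }S_m\}.$$
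The sum $\sum_\sigma\lambda_\sigma\hat\tau(\sigma)$ depends on $\lambda$ only through its sales data, so it is the same for all $\lambda\in\mathcal U$. It suffices to show that $\max_\sigma|\hat\tau(\sigma)-\mathbb E\hat\tau(\sigma)|\to0$ in probability.

**Step 3: Uniform convergence.** Let $B=\lceil\log^2n\rceil$. For a list $\sigma$ of length $B$, put
$$\hat e(\sigma)=\frac1M\sum_m|Z_m|\,\mathbb I\{\sigma\cap S_m=\emptyset\}.$$
Any list $\sigma'$ that begins with $\sigma$ satisfies $|\hat\tau(\sigma')-\hat\tau(\sigma)|\le\hat e(\sigma)$. By Cauchy–Schwarz, $\mathbb E\hat e(\sigma)\le\|Z\|_2(3/4)^{B/2}\to0$.

So we need only control $\hat\tau$ on lists of length at most $B$, together with $\hat e$. These are at most $2(n+1)^B$ averages of independent terms. By the Marcinkiewicz–Zygmund inequality, each deviates from its mean by at most $C\sqrt{q/M}\,\|Z\|_q$ in $L^q$. With $q=\lceil\log^3n\rceil$, the expected maximum deviation is at most $(\log n)^{O(1)}n^{(d-\gamma)/2}$, which tends to zero. No bound here depends on the types or on $\lambda^*$. ∎

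## Appendix D. Proof of Theorem 1

**Part (i).** Let $\nu'$ attain $V_d$. By Proposition 2, w.h.p. some $\lambda\in\mathcal U$ lies within distance $\varepsilon/\bar r$ of $\lambda^{\nu'}$. By (F1), every $S$ then satisfies $\mathscr R^\lambda(S)\le R_{\nu'}(x(S))+\varepsilon\le V_d+\varepsilon$.

**Part (ii).** We claim that a word law lies within $\varepsilon/\bar r$ of $\mathcal V_d$ whenever finitely many suitable moments of order $d$ are close enough to those of $\nu$. The moments are spanned by a countable family. So if the claim failed, there would be word laws that stay at distance more than $\varepsilon/\bar r$ from $\mathcal V_d$ while each of their moments converges to that of $\nu$.

Along a subsequence, their prefix functions converge pointwise. The limit has the moments of $\nu$, so its total mass on words of length $\ell$ is at most $(1-h)^\ell$. It therefore comes from a word law in $\mathcal V_d$. By Scheffé's lemma the subsequence converges to that law in total variation, a contradiction.

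Repeats have vanishing probability, so $\nu[\lambda^*]\to\nu$. By the claim and Proposition 3, w.h.p. every $\lambda\in\mathcal U$ has $\nu[\lambda]$ within $\varepsilon/\bar r$ of $\mathcal V_d$. Then (F2) gives
$$\max_S\mathscr R^\lambda(S)\ge\max_xR_{\nu[\lambda]}(x)\ge V_d-\varepsilon,$$
which is the bound on $\mathrm{RO}^+$. For $x\in\{0,1\}^{\mathcal K}$, the assortment in (F2) is deterministic, which gives the first bound on RO.

For the second bound, fix $x\in[0,1]^{\mathcal K}$. Choose $S$, depending only on the types, with $x(S)\to x$. Split each type in two according to membership in $S$, keeping its tier and revenue. Consider the revenue that $S$ earns under $\lambda$ from the first $d+1$ list positions. By (F4), it is a fixed linear combination of moments of order $d$ for the split types. By Proposition 3, it is within $o(1)$ of its value under $\lambda^*$, uniformly over $\mathcal U$. That value converges to $R_\nu^{[d]}(x)$, and the remaining positions contribute nonnegative revenue.

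**Part (iii).** Let $\nu'\in\mathcal V_d$. By (F4), $R_{\nu'}-R_\nu$ involves only positions $\ell\ge d+2$. A product of $\ell$ factors of the form $x_c$ or $1-x_c$ is $\ell$-Lipschitz in $\|\cdot\|_\infty$. By (F3), $R_{\nu'}-R_\nu$ therefore has Lipschitz constant at most
$$2\bar r\sum_{\ell\ge d+2}\ell(1-h)^\ell,$$
which is at most $\rho$ for large $d$. Then $x^*$ maximizes every $R_{\nu'}$, so $V_d=\min_{\nu'\in\mathcal V_d}R_{\nu'}(x^*)$. The bounds on RO in (i) and (ii) coincide. ∎

## Appendix E. Proof of Theorem 2

By (F3) and (F4),
$$V_d\ge\max_xR^{[d]}_\nu(x)\ge\mathrm{OPT}-\bar r(1-h)^{d+2}.\tag{6}$$

For the other bound, let $k=2d+2$ and
$$Q(y)=\sum_{\{c,c'\}\text{ in one tier}}(y_c-y_{c'})^k=\sum_{|w|=k}b(w)\,y^{N(w)}.$$
Expanding each power letter by letter gives $|b(w)|\le K$. Let $t=h^{k+2}/K^2$. Define $p'(wc)=p(wc)-t\,b(w)$ for $|w|=k$ and all $c$, and let $p'=p$ elsewhere. For $|w|=k$, the word probabilities become
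$$\nu'(wc)=\nu(wc)-t\,b(w),\qquad\nu'(w)=\nu(w)+Kt\,b(w).$$
They are nonnegative because $\nu(w')\ge h^{|w'|+1}$ for every word $w'$. Since $H_{\nu',c}=H_{\nu,c}-tQ$, Lemma 3 gives $\nu'\in\mathcal V_d$. Moreover,
$$R_{\nu'}(x)=R_\nu(x)-t\,Q(1-x)\sum_cr_cx_c\le R_\nu(x).$$

No maximizer of $R_\nu$ is tier-constant. By compactness, there is $\rho\in(0,1)$ such that every $x$ with $R_\nu(x)\ge\mathrm{OPT}-\rho$ has two coordinates in one tier that differ by at least $\rho$. Such an $x$ has $Q(1-x)\ge\rho^k$ and $\sum_cr_cx_c\ge\rho\min_cr_c$. Therefore
$$\mathrm{OPT}-V_d\ge\min\{\rho,\ t\rho^{k+1}\min_cr_c\}\ge\kappa^{d+1}$$
for some $\kappa\in(0,1)$ that does not depend on $d$.

For (i), apply Theorem 1(i) with the largest $d$ such that $\kappa^{d+1}\ge3\varepsilon$. For (ii), apply Theorem 1(ii) and (6) with the smallest $d$ such that $\bar r(1-h)^{d+2}\le\varepsilon/2$. Both values of $d$ are $\Theta(\log(1/\varepsilon))$. ∎

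## Appendix F. Proofs of Results from §3

**Proof of Proposition 1.** Define $\nu'$ by $p'(c^\ell)=v_c(1-v_0)^{\ell-1}$ for $\ell\ge1$, and by $p'=0$ on words with two different letters. Under both $\nu$ and $\nu'$, position $\ell$ holds type $c$ with probability $v_c(1-v_0)^{\ell-1}$. Hence $\nu'\in\mathcal V_0$. Under $\nu'$ each customer considers a single type, so $R_{\nu'}(x)\le R_{\rm all}$ for all $x$. Theorem 1(i) now gives (i).

For (ii), let $c$ be a cheapest type. Take $x_c=1-\delta$, with all other coordinates equal to one. Then
$$R^{[1]}_\nu(x)=(R_{\rm all}-\delta v_cr_c)(1+\delta v_c).$$
Its derivative at $\delta=0$ is $v_c(R_{\rm all}-r_c)>0$, so Theorem 1(ii) gives the bound on RO.

Finally, Hoeffding's inequality gives $\max_m\|x(S_m)-\xi_m\mathbf 1\|_\infty\to0$, and $\max_m\xi_m\to1$. The function $R_\nu(\xi\mathbf 1)=\xi R_{\rm all}/(v_0+\xi(1-v_0))$ is increasing. So the best past revenue converges to $R_{\rm all}$. ∎

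**Verification of Example 1.** The case $\gamma<1$ follows from Proposition 1, so let $d\ge1$. With $t=x_2-x_1$,
$$R_\nu(x)=\frac{x_1+12x_2}{2+x_1+x_2}=4-\frac{3x_1+8(1-x_2)}{2+x_1+x_2}\le4-\tfrac34(1-t).$$
Also $R_\nu^{[d]}(0,1)=12\sum_{\ell=1}^{d+1}4^{-\ell}=4-4^{-d}$. By Theorem 1, it remains to show that $V_d\le4-4^{-d}$.

Let $\operatorname{sgn}(w)$ be $+1$ or $-1$ according as the first $d+1$ letters of $w$ contain an even or odd number of 2s. Set $p'(w)=(1-\operatorname{sgn}(w))\,4^{-|w|}$ for $|w|\ge d+2$, and $p'=p$ on shorter words. This is the prefix function of a word law $\nu'$.

A polynomial of degree at most $d$ in $N(w)$ is a sum of functions of at most $d$ letters. Each such function is orthogonal to $\operatorname{sgn}$ on words of any fixed length at least $d+1$. Thus $\nu'\in\mathcal V_d$. Summing the series gives
$$R_{\nu'}(x)=R_\nu(x)\big(1-(t/4)^{d+1}\big).$$
If $t<0$, this is at most $\frac{13}4\cdot\frac{17}{16}<\frac{15}4\le 4-4^{-d}$. If $t\ge0$, it is at most
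$$4-4^{-d}t^{d+1}-\tfrac{45}{64}(1-t)\le4-4^{-d},$$
because $4^{-d}(1-t^{d+1})\le(d+1)4^{-d}(1-t)\le\frac12(1-t)$. ∎
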